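\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\cF}{\mathcal{F}}
\newcommand*{\cI}{\mathcal{I}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\cW}{\mathcal{W}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\Ex}{\mathbb{E}}
\newcommand*{\St}{\mathrm{S}}
\newcommand*{\Pos}{\mathrm{P}}
\newcommand*{\TPCP}{\mathrm{TPCP}}
\newcommand*{\CP}{\mathrm{CP}}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
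\DeclareMathOperator{\re}{Re}
\newcommand*{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand*{\ip}[2]{\langle #1,#2\rangle}

\title{A chain rule for the quantum relative entropy\\ without regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The chain rule of Fang, Fawzi, Renner and Sutter bounds the relative entropy between the outputs of two channels by the relative entropy $r$ between the inputs plus a regularized channel relative entropy. It can fail if the last term is replaced by its single-use value $d$. For finite-dimensional channels, we prove that it fails by at most $10(dI)^{1/3}$, where $I$ is a Fisher information of the two inputs that vanishes when they commute. On tensor powers this single-letter inequality yields the regularized chain rule, with an explicit error at every blocklength. We also bound the failure by a universal constant times $\sqrt{rd\log(2+d/r)}$. Examples attain the first bound up to a constant factor at every ratio $I/d^2\leq 1/4$, and the second at every ratio $r/d$. As an application, $n$ adaptive channel uses generate a relative entropy of at most a universal constant times $n^2$ times the stabilized single-use value, and the factor $n^2$ is necessary.
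\end{abstract}

\section{Introduction}
For a state $\rho$ and a positive semidefinite operator $\sigma$, the \emph{relative entropy} is
\begin{align*}
D(\rho\|\sigma):=\tr\rho\,(\log\rho-\log\sigma)
\end{align*}
if $\supp\rho\subseteq\supp\sigma$, and $+\infty$ otherwise. A chain rule limits how much this quantity can grow when its two arguments pass through different channels $\cE$ and $\cF$. Classically, the growth never exceeds the largest relative entropy that the channels produce from a common input. The quantum counterparts of that number are the non-stabilized and the stabilized \emph{channel relative entropy},
\begin{align*}
\bar D(\cE\|\cF):=\sup_{\phi}D\big(\cE(\phi)\|\cF(\phi)\big)\qquad\text{and}\qquad D(\cE\|\cF):=\bar D(\cI\otimes\cE\|\cI\otimes\cF)\,,
\end{align*}
where $\phi$ ranges over states and $\cI$ is the identity map on a copy of the input. For commuting $\rho$ and $\sigma$ the classical argument gives
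\begin{align}\label{eq_naive}
D\big(\cE(\rho)\|\cF(\sigma)\big)\leq D(\rho\|\sigma)+\bar D(\cE\|\cF)\,.
\end{align}
Fang, Fawzi, Renner and Sutter showed that~\eqref{eq_naive} is false for general inputs, even with $D(\cE\|\cF)$ as the last term. Their main theorem~\cite[Theorem~3.5]{FFRS} restores it by regularization:
\begin{align}\label{eq_FFRS}
D\big(\cE(\rho)\|\cF(\sigma)\big)\leq D(\rho\|\sigma)+\bar D^{\mathrm{reg}}(\cE\|\cF)\,,\qquad \bar D^{\mathrm{reg}}(\cE\|\cF):=\lim_{n\to\infty}\tfrac1n\bar D(\cE^{\otimes n}\|\cF^{\otimes n})\,.
\end{align}

This result has since been extended to R\'enyi divergences~\cite{FF21,BT22,MFSR} and to infinite dimensions~\cite{BKSD}, and the stabilized R\'enyi quantities are now known to be continuous at order one~\cite{GJL,WY,SS}. All of these results retain a regularization. Xu and Fang showed that, in the stabilized setting, almost no pair of channels reaches the limit at a finite blocklength~\cite{XF}. The known single-letter chain rules alter one of the two terms in~\eqref{eq_naive}. One may use the larger Belavkin--Staszewski divergence for the channels~\cite{FFRS,FangFawzi} or for the inputs~\cite[Proposition~3]{BT22}, or evaluate the channels on two different input ensembles~\cite{GH}. Closest in form to our result is a bound of Berta and Tomamichel~\cite[Corollary~4]{BT22} for sandwiched R\'enyi divergences of order $\alpha>1$. It adds the correction $\frac{\alpha}{\alpha-1}\log|\mathrm{spec}(\sigma)|$, which can grow with the dimension and diverges as $\alpha\to1$.

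Here we keep both terms of~\eqref{eq_naive} and ask by how much the inequality can be violated. For channels on finite-dimensional systems, and with $r=D(\rho\|\sigma)$ and $d=\bar D(\cE\|\cF)$ finite, we prove
\begin{align}
D\big(\cE(\rho)\|\cF(\sigma)\big)&\leq r+d+10\,\big(d\,I(\rho\|\sigma)\big)^{1/3}\,,\label{eq_intro1}\\
D\big(\cE(\rho)\|\cF(\sigma)\big)&\leq r+d+C\sqrt{rd\log(2+d/r)}\,.\label{eq_intro2}
\end{align}
The constant $C$ is universal, and $4I(\rho\|\sigma)$ is the quantum Fisher information of the curve $t\mapsto\sigma^{it}\rho\,\sigma^{-it}$. Inequality~\eqref{eq_intro1} reduces to data processing for $\cE=\cF$ and to~\eqref{eq_naive} for commuting inputs. It also implies~\eqref{eq_FFRS}, because its correction is of order $n^{2/3}$ on $n$ copies. The precise statements are Theorems~\ref{thm_main} and~\ref{thm_second} and Corollary~\ref{cor_block}.

Section~\ref{sec_examples} gives the examples that match these corrections. Section~\ref{sec_paths} describes relative entropies by analytic paths of purifications and dilations, from which the two chain rules are derived in Sections~\ref{sec_main} and~\ref{sec_second}. Section~\ref{sec_disc} applies~\eqref{eq_intro2} to channel discrimination with finitely many uses.

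\section{Preliminaries}
All systems are finite-dimensional and logarithms are natural. We write $\St(A)$ for the states and $\Pos(A)$ for the positive semidefinite operators on $A$. Completely positive maps from $A$ to $B$ form the set $\CP(A,B)$, and those that also preserve the trace form $\TPCP(A,B)$. The letters $C$ and $c$ denote positive universal constants whose values may change from line to line.

For a vector $\xi\in A\otimes R$ let $[\xi]_A:=\tr_R\proj{\xi}$. For $T\in\Pos(A)$ and an operator $X$ with domain $A$ let $\|X\|_T^2:=\tr XTX^\dagger$, so that $\|X\xi\|=\|X\|_{[\xi]_A}$. The Cauchy--Schwarz inequality gives, for every positive weight $m$,
\begin{align}\label{eq_CS}
\Big[\int\xi_s\dd s\Big]_A\leq\int m(s)\dd s\,\int\frac{[\xi_s]_A}{m(s)}\dd s\,.
\end{align}

Let $\rho=\sum_ip_i\proj{i}$ be a state with $\supp\rho\subseteq\supp\sigma$, and let $\psi\in A\otimes R$ purify it. Taking logarithms on supports, we define
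\begin{align}\label{eq_I}
I(\rho\|\sigma):=\min_{G_R=G_R^\dagger}\big\|(\log\sigma_A-G_R)\psi\big\|^2=\frac12\sum_{i,j:\,p_i+p_j>0}\frac{(p_i-p_j)^2}{p_i+p_j}\,\big|\langle i|\log\sigma|j\rangle\big|^2\,.
\end{align}
This is the purification formula for the Fisher information~\cite{FI}, and it follows by minimizing over each entry of $G$. The quantity $I(\rho\|\sigma)$ vanishes if $\rho$ and $\sigma$ commute. The choice $G=\log[\psi]_R-D(\rho\|\sigma)$ shows that it is at most the \emph{relative entropy variance}
\begin{align*}
V(\rho\|\sigma):=\tr\rho\,(\log\rho-\log\sigma)^2-D(\rho\|\sigma)^2\,.
\end{align*}
For an optimal $G$ the observable $\log\sigma-G$ has mean zero in $\psi$. Summing it over $n$ copies therefore gives $I(\rho^{\otimes n}\|\sigma^{\otimes n})\leq nI(\rho\|\sigma)$.

We work on the strip $\mathbb S=\{z\in\mathbb C:0\leq\re z\leq\frac12\}$. Its boundary $\partial$ consists of the lines $\partial_0=i\R$ and $\partial_1=\frac12+i\R$, on which we put the measure
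\begin{align*}
\mathrm d\mu(it)=\frac{\pi\dd t}{2\sinh^2(\pi t)}\leq\frac{\mathrm dt}{2\pi t^2}\,,\qquad \mathrm d\mu(\tfrac12+it)=\frac{\pi\dd t}{2\cosh^2(\pi t)}\,.
\end{align*}
Note that $\mu(\partial_1)=1$. On $\partial_0$ every integrand is averaged over $t$ and $-t$ before it is integrated. A \emph{path} is a scalar-, vector- or operator-valued function that is bounded on $\mathbb S$ and holomorphic in a neighborhood of $\mathbb S$.

\begin{lemma}[Derivative at the boundary]\label{lem_boundary}
Every scalar path $f$ with $f(0)=1$ satisfies
\begin{align*}
\re f'(0)=\int_\partial(2\re f-2)\dd\mu\qquad\text{and}\qquad \re f'(0)\leq\int_\partial\log|f|^2\dd\mu\,.
\end{align*}
\end{lemma}
\begin{proof}
The harmonic measure $P_\theta$ of a point $\theta\in(0,\frac14]$ has density $\sin(2\pi\theta)/(\cosh(2\pi t)\mp\cos(2\pi\theta))$, with the minus sign on $\partial_0$. The Poisson formula and Hirschman's inequality~\cite{Hirschman} state that
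\begin{align*}
\re f(\theta)-1=\int_\partial(\re f-1)\dd P_\theta\qquad\text{and}\qquad\log|f(\theta)|\leq\int_\partial\log|f|\dd P_\theta\,.
\end{align*}
The density of $P_\theta/\theta$ is bounded by that of $4\mu$ and tends to that of $2\mu$ as $\theta\to0$. Both symmetrized integrands are $O(t^2)$ near the origin. The first is bounded and the second is bounded above. Divide by $\theta$ and use dominated convergence and Fatou's lemma, respectively.
\end{proof}
In particular, a vector path $\eta$ with $\|\eta(0)\|=1$ and $\|\eta\|\leq1$ on $\partial$ satisfies
\begin{align}\label{eq_energy}
\int_\partial\|\eta-\eta(0)\|^2\dd\mu\leq\int_\partial\big(2-2\re\ip{\eta(0)}{\eta}\big)\dd\mu=-\re\ip{\eta(0)}{\eta'(0)}\,,
\end{align}
with equality if $\|\eta\|=1$ on $\partial$.

\section{Chain rules without regularization}
We begin with the examples, since they explain the shape of the correction terms. The rest of the section proves the upper bounds and draws consequences from them.

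\subsection{Violations of the unregularized chain rule}\label{sec_examples}
Two binary measurements and a pure state $\rho$ are enough to produce large violations of~\eqref{eq_naive}.

\begin{proposition}[Size of the violation]\label{prop_examples}
The following statements hold both for $d=\bar D(\cE\|\cF)$ and for $d=D(\cE\|\cF)$.
\begin{enumerate}[(i)]
\item For every $\varepsilon\in(0,1)$ there is a sequence of qubit states and channels along which
\begin{align*}
\frac{I(\rho\|\sigma)}{d^2}\to\frac{\varepsilon^3}{1-\varepsilon}\qquad\text{and}\qquad\frac{D(\cE(\rho)\|\cF(\sigma))-D(\rho\|\sigma)-d}{(d\,I(\rho\|\sigma))^{1/3}}\to(1-\varepsilon)^{1/3}\,.
\end{align*}
\item There is a universal $c>0$ such that for every $\lambda>0$ there are states and channels with $0<d<\infty$ for which $r:=\lambda d$ satisfies
\begin{align*}
D(\rho\|\sigma)\leq r\qquad\text{and}\qquad D\big(\cE(\rho)\|\cF(\sigma)\big)\geq r+d+c\sqrt{rd\log(2+d/r)}\,.
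\end{align*}
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $0=h_0<h_1<\dots<h_K<1$ and let $H=\mathrm{diag}(h_0,\dots,h_K)$. Let $v$ be the unit vector with nonnegative entries determined by
\begin{align*}
\sum_{i\leq j}v_i^2=\frac{1-h_K}{1-h_j}\,,\qquad j=0,\dots,K\,.
\end{align*}
Put $M=e^{-s(\id-H)}$, where $s$ is large enough that $M\leq\id/2$. The channels $\cE$ and $\cF$ perform the measurements $\{\proj v,\id-\proj v\}$ and $\{M,\id-M\}$ and output the result. As inputs we take $\rho=\proj u$ for a fixed unit vector $u$, and $\sigma=e^{-sH}/\tr e^{-sH}$. We claim that as $s\to\infty$,
\begin{align}\label{eq_limits}
\frac{D(\rho\|\sigma)}s\to\ip u{Hu}\,,\qquad\frac{D(\cE(\rho)\|\cF(\sigma))}s\to|\ip vu|^2\,,\qquad\frac ds\to1-h_K\,.
\end{align}
The first two limits follow from $1\leq\tr e^{-sH}\leq K+1$ and $\tr Me^{-sH}=(K+1)e^{-s}$. The input $\proj0$ gives $\bar D(\cE\|\cF)\geq s(1-h_K)-O(1)$.

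To bound $D(\cE\|\cF)$ from above it suffices to consider a pure input $\gamma\in A\otimes A'$. Let $\omega_k$ and $\tau_k$ be the unnormalized states of $A'$ for outcome $k\in\{1,2\}$ under $\cE$ and $\cF$. Since $\omega_2\leq[\gamma]_{A'}\leq2\tau_2$, the second outcome contributes at most $\log2$. Write $\gamma=\sum_l\sqrt{p_l}\,\phi_l\otimes e_l$, with unit vectors $\phi_l$ and an eigenbasis $(e_l)$ of $\tau_1$. The first outcome contributes at most
\begin{align*}
-\tr\omega_1\log\tau_1=\sum_lp_l|\ip v{\phi_l}|^2\log\frac1{p_l\ip{\phi_l}{M\phi_l}}\leq\log(K+1)+\max_{\|\phi\|=1}|\ip v\phi|^2\log\frac1{\ip\phi{M\phi}}\,.
\end{align*}
Given $\phi$, let $j$ be the largest index with $|\langle j|\phi\rangle|\geq1/s$. Then
\begin{align*}
\ip\phi{M\phi}\geq s^{-2}e^{-s(1-h_j)}\qquad\text{and}\qquad|\ip v\phi|\leq\sqrt{\frac{1-h_K}{1-h_j}}+\frac{\sqrt K}s\,.
\end{align*}
Hence the maximum is at most $s(1-h_K)+O(\log s)$, which proves~\eqref{eq_limits}.

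For (i) take $K=1$, $h_1=\varepsilon$ and $u=v$. The limits in~\eqref{eq_limits} are $\varepsilon^2$, $1$ and $1-\varepsilon$. By~\eqref{eq_I}, $I(\rho\|\sigma)$ is the variance of $sH$ in $u$, which equals $s^2\varepsilon^3(1-\varepsilon)$.

For (ii) first take $K=1$, $h_1=\cos^2\beta$ and $u=(\cos\alpha,\sin\alpha)$, with small angles related by $\sin\alpha=\sqrt\lambda\sin\beta$. Then
\begin{align*}
D(\rho\|\sigma)/d\to\lambda\cos^2\beta<\lambda\qquad\text{and}\qquad D\big(\cE(\rho)\|\cF(\sigma)\big)/d\to\sin^2(\alpha+\beta)/\sin^2\beta\,.
\end{align*}
The last expression tends to $1+\lambda+2\sqrt\lambda$ as $\beta\to0$. This settles all $\lambda\geq\lambda_0:=24\cdot4^{-6}$.

If $\lambda<\lambda_0$, let $K$ be the least positive integer with $4K4^{-K}<\lambda$. Then $K\geq7$, and so
\begin{align}\label{eq_K}
\lambda\leq16K4^{-K}\leq K2^{-K}/8\qquad\text{and}\qquad\sqrt{\lambda\log(2+1/\lambda)}<6K2^{-K}\,.
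\end{align}
Set $h_j=2^{j-1-K}$ for $j\geq1$. Then $v_0^2=1-h_K=\frac12$, and $h_j/4\leq v_j^2\leq2h_j$ for $j\geq1$. Let $u_j=v_jh_1/h_j$ for $j\geq1$, and fix $u_0>0$ by normalization. The sum $S=\sum_{j\geq1}u_jv_j$ satisfies $S\geq K2^{-K}/4$ and $1-u_0^2\leq S\leq\frac12$. Therefore
\begin{align*}
\ip vu^2\geq\frac{u_0^2}2+\sqrt2\,u_0S\geq\frac{1+S}2\qquad\text{and}\qquad\ip u{Hu}\leq2K4^{-K}\,.
\end{align*}
In the limit, $D(\rho\|\sigma)/d<\lambda$ and $D(\cE(\rho)\|\cF(\sigma))/d\geq1+K2^{-K}/4$. By~\eqref{eq_K} this proves (ii).
\end{proof}

\subsection{Paths of purifications and dilations}\label{sec_paths}
Let $\omega,\tau\in\St(B)$ be positive definite. We say that a path $\eta$ in $B\otimes E$ \emph{joins $\omega$ to $\tau$} if $[\eta(0)]_B=\omega$ and $[\eta]_B\leq\tau$ on $\partial_1$. Each purification $\eta_0$ of $\omega$ is the starting point of the \emph{modular path} $z\mapsto\tau^z\omega^{-z}\eta_0$. This path has norm one on $\partial$ and marginal exactly $\tau$ on $\partial_1$.

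The next lemma says that any joining path bounds the relative entropy from above. It adapts the use of Hirschman's inequality in recoverability theory~\cite{JRSWW,SBT}. Yang~\cite{Yang} has expressed the loss of relative entropy under one channel exactly by boundary integrals over this strip, and the kernel on $\partial_0$ also occurs in~\cite[Lemma~4.4]{XF}. We claim no novelty for the boundary representation itself.

\begin{lemma}[Variational formula]\label{lem_var}
If $\eta$ joins $\omega$ to $\tau$ and $\eta_0=\eta(0)$, then
\begin{align}
D(\omega\|\tau)&\leq-\re\ip{\eta_0}{\eta'(0)}+\int_{\partial_0}\log\|\eta\|^2\dd\mu\label{eq_varlog}\\
&\leq\int_{\partial_0}\|\eta-\eta_0\|^2\dd\mu+\int_{\partial_1}\big(2-2\re\ip{\eta_0}\eta\big)\dd\mu\,.\label{eq_varquad}
\end{align}
For the modular path, $D(\omega\|\tau)=-\ip{\eta_0}{\eta'(0)}=\int_\partial\|\eta-\eta_0\|^2\dd\mu$.
\end{lemma}
\begin{proof}
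The scalar path $f(z)=\ip{\eta_0}{\omega^z\tau^{-z}\eta(z)}$ has $f(0)=1$ and $f'(0)=D(\omega\|\tau)+\ip{\eta_0}{\eta'(0)}$. On $\partial_0$ we have $|f|\leq\|\eta\|$. On $\partial_1$ the vector $\omega^{\bar z}\eta_0$ has marginal $\omega^2$, so its Schmidt coefficients sum to one. Those of $\tau^{-z}\eta(z)$ are at most one. Viewing both vectors as matrices, H\"older's inequality gives $|f|\leq1$ on $\partial_1$. The inequality in Lemma~\ref{lem_boundary} now gives~\eqref{eq_varlog}. For~\eqref{eq_varquad}, use $\log\|\eta\|^2\leq\|\eta\|^2-1$ and apply the identity in Lemma~\ref{lem_boundary} to $\ip{\eta_0}\eta$. The last assertion follows by differentiation and~\eqref{eq_energy}.
\end{proof}

To join $\cE(\rho)$ to $\cF(\sigma)$ we multiply a path for the inputs by a path of dilations. The single-use channel relative entropy controls the latter with respect to one weight $T$, which we are free to choose. The construction uses the simultaneous decomposition from Matsumoto's reverse test~\cite{Matsumoto}. Berta and Tomamichel~\cite{BT22} apply this decomposition to $(\rho,\sigma)$, whereas we apply it to $(T,\sigma)$.

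\begin{lemma}[Paths of dilations]\label{lem_dilation}
Let $\cE,\cF\in\TPCP(A,B)$ have positive definite Choi operators, and let $U:A\to B\otimes E$ be a Stinespring isometry of $\cE$. Let $\sigma\in\St(A)$ and $T\in\Pos(A)$ be positive definite, and let $d\geq\bar D(\cE\|\cF)$. There is a path $W$ of operators from $A$ to $B\otimes E$ with $W(0)=U$ and
\begin{align}\label{eq_W}
\tr_EW\sigma W^\dagger=\cF(\sigma)\ \text{ on }\partial_1\,,\qquad\|W\|_T^2=\tr T\ \text{ on }\partial\,,\qquad\int_\partial\|W-U\|_T^2\dd\mu\leq d\,\tr T\,.
\end{align}
If $d\geq D(\cE\|\cF)$, then $W$ can be chosen so that $\tr_EWXW^\dagger=\cF(X)$ on $\partial_1$ for all $X$.
\end{lemma}
\begin{proof}
Let $(e_j)$ be an orthonormal eigenbasis of $\sigma^{-1/2}T\sigma^{-1/2}$, and normalize $\sigma^{1/2}e_j$ to a unit vector $\phi_j$. The $\phi_j$ form a basis of $A$, and there are positive numbers $q_j$ and $t_j$ with
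\begin{align}\label{eq_basis}
\sigma=\sum_jq_j\proj{\phi_j}\qquad\text{and}\qquad T=\sum_jt_j\proj{\phi_j}\,.
\end{align}
Define $W(z)\phi_j$ to be the modular path from $\cE(\proj{\phi_j})$ to $\cF(\proj{\phi_j})$ that starts at $U\phi_j$. Summing the marginals with weights $q_j$ gives the first property, and summing the squared norms with weights $t_j$ gives the second. By Lemma~\ref{lem_var}, the integral in~\eqref{eq_W} equals $\sum_jt_jD(\cE(\proj{\phi_j})\|\cF(\proj{\phi_j}))\leq d\,\tr T$.

For the last statement let $\gamma\in A\otimes A'$ purify $T/\tr T$, with $A'\simeq A$. Since $\gamma$ has full Schmidt rank, an operator with domain $A$ can be specified freely by its action on $\gamma$. Let $W(z)\gamma$ be the modular path from $(\cE\otimes\cI)(\proj\gamma)$ to $(\cF\otimes\cI)(\proj\gamma)$ that starts at $U\gamma$. The last two properties in~\eqref{eq_W} follow as before. On $\partial_1$ the maps $\tr_EW(\cdot)W^\dagger$ and $\cF$ act identically on $\proj\gamma$, so they are equal.
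\end{proof}

\subsection{Chain rule with a Fisher information correction}\label{sec_main}
We can now state the main result.

\begin{theorem}[Single-letter chain rule]\label{thm_main}
Let $\rho\in\St(A)$, $\sigma\in\Pos(A)$ and $\cE\in\TPCP(A,B)$, and let $\cF\in\CP(A,B)$ be trace non-increasing. If $\supp\rho\subseteq\supp\sigma$ and $\bar D(\cE\|\cF)<\infty$, then
\begin{align}\label{eq_main}
D\big(\cE(\rho)\|\cF(\sigma)\big)\leq D(\rho\|\sigma)+\bar D(\cE\|\cF)+10\,\big(\bar D(\cE\|\cF)\,I(\rho\|\sigma)\big)^{1/3}\,.
\end{align}
Suppose instead that $A=A_1\otimes A_2$ and $\cF=\cR\circ\tr_{A_1}$ with $\cR\in\CP(A_2,B)$. If $\supp\rho_{A_2}\subseteq\supp\sigma_{A_2}$ and $D(\cE\|\cF)<\infty$, then
\begin{align}\label{eq_marginal}
D\big(\cE(\rho)\|\cF(\sigma)\big)\leq D(\rho_{A_2}\|\sigma_{A_2})+D(\cE\|\cF)+10\,\big(D(\cE\|\cF)\,V(\rho_{A_2}\|\sigma_{A_2})\big)^{1/3}\,.
\end{align}
\end{theorem}

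\begin{remark}[Optimality]
By Proposition~\ref{prop_examples}(i), the best constant in~\eqref{eq_main} lies between $1$ and $10$. The values $\varepsilon\leq\frac12$ show that the correction is attained up to a constant factor at every ratio $I/d^2\in(0,\frac14]$. We make no such claim for large ratios.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
We prove both inequalities together. Let $r$, $d$ and $w^2$ be strict upper bounds on $D(\rho\|\sigma)$, $\bar D(\cE\|\cF)$ and $I(\rho\|\sigma)$ in the first case. In the second case let them be strict upper bounds on $D(\rho_{A_2}\|\sigma_{A_2})$, $D(\cE\|\cF)$ and $V(\rho_{A_2}\|\sigma_{A_2})$. With $p:=(dw^2)^{1/3}$, it suffices to show that $D(\cE(\rho)\|\cF(\sigma))\leq r+d+10p$.

\emph{Reduction to full rank.} Both inequalities are unchanged when $\sigma$ is rescaled, so we assume $\tr\sigma=1$. Restricting the input space makes $\sigma$ positive definite in the first case and $\sigma_{A_2}$ in the second. We make $\cF$ trace-preserving by sending the missing trace to one extra output level, which changes none of the relative entropies. Finally we mix $\rho$ with a little of the maximally mixed state, and follow both channels by the same weakly depolarizing channel. For small perturbations $r$, $d$ and $w^2$ remain upper bounds. Indeed, $D$ and $V$ are continuous in the first argument when the second is positive definite, $I$ is a minimum of continuous functions, and the channel quantities obey data processing. The left-hand side is lower semicontinuous, and all steps preserve the factorization of $\cF$. We may thus assume that $\rho$ and both Choi operators are positive definite.

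\emph{The input path.} Let $\psi\in A\otimes R$ purify $\rho$. In the first case set
\begin{align*}
\xi(z)=\sigma^z\rho^{-z}\psi\qquad\text{and}\qquad\psi_t=e^{it(\log\sigma-G)}\psi\,,
\end{align*}
with $G$ optimal in~\eqref{eq_I}. In the second case set
\begin{align*}
\xi(z)=\sigma_{A_2}^z\rho_{A_2}^{-z}\psi\qquad\text{and}\qquad\psi_t=e^{itD(\rho_{A_2}\|\sigma_{A_2})}\xi(it)\,.
\end{align*}
Differentiation shows that $\|\dot\psi_t\|^2$ equals $I(\rho\|\sigma)$ or $V(\rho_{A_2}\|\sigma_{A_2})$, respectively. In both cases, therefore,
\begin{align*}
-\ip\psi{\xi'(0)}\leq r\,,\qquad\psi_0=\psi\,,\qquad[\psi_t]_A=[\xi(it)]_A\,,\qquad\|\dot\psi_t\|\leq w\,.
\end{align*}
Write $\Delta_t=\psi_t-\psi$ and $b=\|\Delta_t\|\leq\min\{2,w|t|\}$.

\emph{The weight.} We choose $T$ so that it controls the whole curve $\psi_t$. Let
\begin{align*}
\varphi(t)=(1+|t|^{3/2})^2-1\,,\qquad c_0=\int_\R\frac{\mathrm dt}{|\varphi'(t)|}=\frac43\int_0^\infty\frac{\mathrm du}{1+u^3}=\frac{8\pi}{9\sqrt3}\,.
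\end{align*}
Put $a=2\max\{1,p\}$, $\lambda=\min\{1,p\}$ and $k(t)=\lambda\varphi(at)$, and define
\begin{align*}
N=\int_\R\frac{[\dot\psi_t]_A}{|k'(t)|}\dd t\,,\qquad\nu=\frac{c_0w^2}{\lambda a^2}\,,\qquad T=(1+\nu)\rho+N\,.
\end{align*}
Then $\tr N\leq\nu$, and so $1\leq\tr T\leq1+2\nu$. Applying~\eqref{eq_CS} between $0$ and $t$ with $m=|k'|$ gives
\begin{align}\label{eq_dom}
[\Delta_t]_A\leq k(t)N\,.
\end{align}
Take $W$ from Lemma~\ref{lem_dilation}, using its last statement in the second case. Write $\delta=W-U$, $x=\|\delta\psi\|$ and $y=\|\delta\|_N$. The path $W\xi$ joins $\cE(\rho)$ to $\cF(\sigma)$. In the second case this holds because $\cF([\xi]_A)=\cR(\sigma_{A_2})$ on $\partial_1$. By~\eqref{eq_varlog}, the product rule, and Lemma~\ref{lem_boundary} for $\ip{U\psi}{W\psi}$,
\begin{align}\label{eq_master}
D\big(\cE(\rho)\|\cF(\sigma)\big)\leq r+\int_{\partial_0}\Big(\log\|W\psi_t\|^2-2\re\ip{U\psi}{\delta\psi}\Big)\dd\mu-\int_{\partial_1}2\re\ip{U\psi}{\delta\psi}\dd\mu\,.
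\end{align}

\emph{The line $\partial_0$.} Let $u=W\psi+U\Delta_t=U\psi_t+\delta\psi$, so that $W\psi_t=u+\delta\Delta_t$. By~\eqref{eq_dom},
\begin{align*}
\|W\psi_t\|^2\leq\big(\|u\|+\sqrt k\,y\big)^2\leq(1+k)\big(\|u\|^2+y^2\big)\,.
\end{align*}
Let $\beta\geq0$ be given by $\beta^2=\|W\psi\|^2+y^2=1+2\re\ip{U\psi}{\delta\psi}+x^2+y^2$. The second expression for $u$ gives $\|u\|^2+y^2\leq\beta^2+2bx$, and the first gives $\|u\|^2+y^2\leq(\beta+b)^2$. Moreover,
\begin{align*}
\log(\beta^2+2bx)\leq\beta^2-1+2bx\qquad\text{and}\qquad2\log(\beta+b)\leq2(\beta+b-1)\leq\beta^2-1+2b\,.
\end{align*}
The first integrand in~\eqref{eq_master} is therefore at most
\begin{align}\label{eq_left}
x^2+y^2+\log(1+k)+2b\min\{1,x\}\,.
\end{align}

\emph{The line $\partial_1$.} Let $\hat T=T/\tr T$. Since $\rho\leq(1+\nu)\hat T$, we have
\begin{align*}
\|\hat T^{-1/2}(\hat T-\rho)\|_2^2=\tr\rho\hat T^{-1}\rho-1\leq\nu\,.
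\end{align*}
The identity $\|W\|_{\hat T}=\|U\|_{\hat T}$ gives $-2\re\tr\hat TU^\dagger\delta=\|\delta\|_{\hat T}^2$. Hence
\begin{align}\label{eq_right}
-2\re\ip{U\psi}{\delta\psi}=\|\delta\|_{\hat T}^2+2\re\tr(\hat T-\rho)U^\dagger\delta\leq\|\delta\|_{\hat T}^2+2\sqrt\nu\,\|\delta\|_{\hat T}\,.
\end{align}

\emph{Integration.} Both $x^2+y^2$ and $\|\delta\|_{\hat T}^2$ are at most $\|\delta\|_T^2$. Inserting~\eqref{eq_left} and~\eqref{eq_right} in~\eqref{eq_master}, and using~\eqref{eq_W} and $\mu(\partial_1)=1$, we obtain
\begin{align*}
D\big(\cE(\rho)\|\cF(\sigma)\big)\leq r+d+\big(2\nu d+2\sqrt{\nu d}\big)+\int_{\partial_0}\log(1+k)\dd\mu+2\int_{\partial_0}b\min\{1,x\}\dd\mu\,.
\end{align*}
We bound the three error terms in turn. Since $\nu d=\frac{c_0}4\min\{p,p^2\}$, the first is at most $(c_0/2+\sqrt{c_0})p<2.1p$. If $p\geq1$, the second is at most
\begin{align*}
\frac2\pi\int_0^\infty\frac{\log(1+(at)^{3/2})}{t^2}\dd t=\frac{4a}{\sqrt3}<4.7p\,.
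\end{align*}
If $p<1$, it is at most $p\int_{\partial_0}(2^{5/2}|t|^{3/2}+8|t|^3)\dd\mu<3p$.\footnote{Expanding $\sinh^{-2}$ in exponentials gives $\int_{\partial_0}|t|^s\dd\mu=2\Gamma(s+1)\zeta(s)(2\pi)^{-s}$ for $s>1$. This is less than $0.442$ for $s=\frac32$ and less than $0.059$ for $s=3$.} For the third term, $(1+\nu)\rho\leq T$ and~\eqref{eq_W} imply $\int_{\partial_0}x^2\dd\mu\leq2d$. Also
\begin{align*}
\int_{\partial_0}b^{3/2}\dd\mu\leq\frac1\pi\int_0^\infty\frac{\min\{2,wt\}^{3/2}}{t^2}\dd t=\frac{3\sqrt2\,w}\pi\,.
\end{align*}
As $\min\{1,x\}^3\leq x^2$, H\"older's inequality bounds the third term by $2(2d)^{1/3}(3\sqrt2w/\pi)^{2/3}<3.1p$. The three bounds add up to less than $10p$.
\end{proof}

The correction in~\eqref{eq_main} grows sublinearly under tensor powers. This gives a version of~\eqref{eq_FFRS} at every blocklength, also for maps $\cF$ that increase the trace.

\begin{corollary}[Finite blocklength]\label{cor_block}
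Let $\rho\in\St(A)$ and $\sigma\in\Pos(A)$ with $\supp\rho\subseteq\supp\sigma$. Let $\cE\in\TPCP(A,B)$ and $\cF\in\CP(A,B)$, and let $\lambda>0$ be such that $\cF/\lambda$ is trace non-increasing. Whenever $d_n:=\frac1n\bar D(\cE^{\otimes n}\|\cF^{\otimes n})$ is finite,
\begin{align}\label{eq_block}
D\big(\cE(\rho)\|\cF(\sigma)\big)\leq D(\rho\|\sigma)+d_n+10\left(\frac{(d_n+\log\lambda)\,I(\rho\|\sigma)}n\right)^{1/3}.
\end{align}
In particular~\eqref{eq_FFRS} holds.
\end{corollary}
\begin{proof}
Apply~\eqref{eq_main} to $\rho^{\otimes n}$, $\sigma^{\otimes n}$, $\cE^{\otimes n}$ and $(\cF/\lambda)^{\otimes n}$, use $I(\rho^{\otimes n}\|\sigma^{\otimes n})\leq nI(\rho\|\sigma)$, and divide by $n$. Superadditivity gives $d_n\leq\bar D^{\mathrm{reg}}(\cE\|\cF)$, so~\eqref{eq_FFRS} follows as $n\to\infty$.
\end{proof}

\begin{remark}[The regularized chain rule for marginals]
The second half of~\cite[Theorem~3.5]{FFRS} states that $D(\rho\|\sigma)$ in~\eqref{eq_FFRS} may be replaced by $D(\rho_{A_2}\|\sigma_{A_2})$ if $\cF=\cR\circ\tr_{A_1}$. This is recovered as well. For normalized $\sigma$, the regularized Uhlmann theorem~\cite[Theorem~4.1]{MSR} provides extensions $\tilde\sigma_n$ of $\sigma_{A_2}^{\otimes n}$ with $\frac1nD(\rho^{\otimes n}\|\tilde\sigma_n)\to D(\rho_{A_2}\|\sigma_{A_2})$. Since $\cF^{\otimes n}(\tilde\sigma_n)=\cF(\sigma)^{\otimes n}$, it suffices to apply~\eqref{eq_FFRS} to $\rho^{\otimes n}$ and $\tilde\sigma_n$.
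\end{remark}

\begin{remark}[Rates]
The error in~\eqref{eq_block} involves no dimension or eigenvalue of the channels. For a fixed pair of channels better rates are possible. If $\cF$ has a positive definite Choi operator, the stabilized analogue of $d_n$ converges at the rate $n^{-2/3}$, up to logarithms and a channel-dependent constant~\cite[Theorem~7.4]{XF}.
\end{remark}

\subsection{Chain rule in terms of relative entropies alone}\label{sec_second}
The Fisher information can be large even when $D(\rho\|\sigma)$ is small. The next theorem uses only the two numbers on the right-hand side of~\eqref{eq_naive}.

\begin{theorem}[Order-optimal correction]\label{thm_second}
There is a universal constant $C$ with the following property. Let $\rho,\sigma\in\St(A)$ and $\cE\in\TPCP(A,B)$, and let $\cF\in\CP(A,B)$ be trace non-increasing. If $D(\rho\|\sigma)\leq r$ and $\bar D(\cE\|\cF)\leq d$ with $r,d\in(0,\infty)$, then
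\begin{align}
\sqrt{D\big(\cE(\rho)\|\cF(\sigma)\big)}&\leq\sqrt r+C\sqrt d\,,\label{eq_triangle}\\
D\big(\cE(\rho)\|\cF(\sigma)\big)&\leq r+d+C\sqrt{rd\log(2+d/r)}\,.\label{eq_second}
\end{align}
\end{theorem}

Proposition~\ref{prop_examples}(ii) attains the correction in~\eqref{eq_second} up to a universal factor at every ratio $r/d$. In particular the logarithm is needed, and~\eqref{eq_triangle} is false with $C=1$.

For the proof we replace one of the two paths by a path whose derivative is controlled by the relative entropy. Let $\Sigma=\partial\cup[0,\frac12]$ and $q(z)=(1+|z|)^4$. Each $z\in\partial$ is connected to $0$ within $\Sigma$ by a curve of length at most $2|z|$ on which $q\leq q(z)$. By~\eqref{eq_CS}, every path $\xi$ in $A\otimes R$ therefore satisfies
\begin{align}\label{eq_sobolev}
[\xi(z)-\xi(0)]_A\leq2|z|\,q(z)\int_\Sigma\frac{[\xi']_A}q\,,\qquad z\in\partial\,,
\end{align}
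where integrals over $\Sigma$ are taken with respect to arc length.

\begin{lemma}[Smoothed paths]\label{lem_smooth}
Let $\omega,\tau\in\St(B)$ be positive definite and let $\eta_0\in B\otimes E$ purify $\omega$. There is a path $\eta$ joining $\omega$ to $\tau$ with $\eta(0)=\eta_0$, with $\|\eta\|\leq1$ on $\partial$, and with
\begin{align*}
-\re\ip{\eta_0}{\eta'(0)}\leq2D(\omega\|\tau)\qquad\text{and}\qquad\int_\Sigma\frac{\|\eta'\|^2}q\leq CD(\omega\|\tau)\,.
\end{align*}
\end{lemma}
\begin{proof}
Let $L=\log[\eta_0]_E-\log\tau_B$, so that $e^{-zL}\eta_0$ is the modular path. Let $\ell$ be the outcome of measuring $L$ in $\eta_0$, and abbreviate $D=D(\omega\|\tau)$. Then $\Ex\ell=D$ and $\Ex e^{-\ell}=1$. Define
\begin{align*}
\kappa(\ell)=\int_{\partial_0}|e^{it\ell}-1|^2\dd\mu\,,\qquad f_\ell(z)=\frac{e^{-z\ell}}{1+z(1-z)\kappa(\ell)}\,,\qquad\eta(z)=f_L(z)\eta_0\,.
\end{align*}
The bound $\mathrm d\mu\leq\mathrm dt/(2\pi t^2)$ gives $\kappa(\ell)\leq|\ell|$. For $|\ell|\geq1$, restricting the integral to $|t|\leq1/|\ell|$ gives $\kappa(\ell)\geq c|\ell|$. On $\mathbb S$ we have $\re z(1-z)\geq0$ and $|1-z|\geq\frac12$, whence
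\begin{align}\label{eq_denominator}
|1+z(1-z)\kappa|^2\geq1+|z|^2\kappa^2/4\,.
\end{align}
Thus $\eta$ is a path with $\|\eta\|\leq1$ on $\partial_0$. Lemma~\ref{lem_var} gives $\Ex\kappa(\ell)\leq D$, and so $-\ip{\eta_0}{\eta'(0)}=\Ex(\ell+\kappa(\ell))\leq2D$.

Now let $z\in\partial_1$, where $z(1-z)=|z|^2$. For $u\geq0$ the function $e^{-u\kappa}$ is a characteristic function, by the L\'evy--Khintchine formula. So is the mixture $(1+|z|^2\kappa)^{-1}=\int_0^\infty e^{-u}e^{-u|z|^2\kappa}\dd u$. Consequently $\eta(z)$ is an average of the vectors $e^{-(z-is)L}\eta_0$ over a probability distribution of $s\in\R$. Each of them has marginal $\tau$, so convexity of $\xi\mapsto[\xi]_B$ gives $[\eta(z)]_B\leq\tau$. In particular $\|\eta(z)\|\leq1$.

Since $\Ex(\ell-1+e^{-\ell})=D$, it remains to show that $\int_\Sigma|f_\ell'|^2/q\leq C(\ell-1+e^{-\ell})$. Logarithmic differentiation and~\eqref{eq_denominator} give $|f_\ell'|\leq2(1+|z|)|\ell||f_\ell|$, and hence
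\begin{align*}
\frac{|f_\ell'(z)|^2}{q(z)}\leq\frac{4\ell^2e^{-2\ell\re z}}{(1+|z|)^2(1+|z|^2\kappa^2/4)}\,.
\end{align*}
For $|\ell|\leq1$ the integral is at most $C\ell^2$. For $|\ell|\geq1$ the integrand is at most $C\ell^2e^{-2\ell\re z}/(1+|z|^2\ell^2)$. If $\ell\geq1$ this integrates to at most $C\ell$. If $\ell\leq-1$, the part of $\Sigma$ with $\re z\leq\frac14$ contributes at most $C|\ell|e^{|\ell|/2}$ and the rest at most $Ce^{|\ell|}$. In each case the required bound holds.
\end{proof}

We also need the scalar paths $g_a(z)=1/(1+az)$ for $a>0$. Directly and by~\eqref{eq_energy}, they satisfy
\begin{align}\label{eq_g}
|g_a|^2\leq\frac1{1+a^2|z|^2}\,,\quad|1-g_a|\leq\min\{1,a|z|\}\,,\quad\int_\partial|1-g_a|^2\dd\mu\leq\int_\partial(2-2\re g_a)\dd\mu=a\,.
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm_second}]
By continuity of the right-hand sides we may take $r$ and $d$ to be strict upper bounds. As in the proof of Theorem~\ref{thm_main}, we may then assume that $\cF$ preserves the trace and that $\rho$, $\sigma$ and both Choi operators are positive definite. Fix a purification $\psi$ of $\rho$ and a Stinespring isometry $U$ of $\cE$. We again write $\delta=W-U$.

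\emph{Smoothing the channels.} We first prove~\eqref{eq_triangle}. Let $\cW$ be the set of operator paths $W$ with $W(0)=U$ such that
\begin{align*}
\tr_EW\sigma W^\dagger\leq\cF(\sigma)\ \text{ on }\partial_1\,,\qquad\int_{\partial_1}\big(2-2\re\tr\sigma U^\dagger W\big)\dd\mu\leq2d\,,
\end{align*}
and such that the operator
\begin{align*}
Q(W):=\int_\partial\delta^\dagger\delta\dd\mu+\int_\Sigma\frac{W'^\dagger W'}q
\end{align*}
is finite. The set $\cW$ is convex, and $Q$ is convex in the operator order. For a positive definite state $T$, define $W$ on the basis~\eqref{eq_basis} as before, but with the paths of Lemma~\ref{lem_smooth}. That lemma and~\eqref{eq_energy} give $W\in\cW$ and $\tr TQ(W)\leq C_1d$ for a universal $C_1$.

It follows that some $W\in\cW$ has $Q(W)\leq3C_1d\,\id$. Otherwise the convex sets $\{X:X\geq Q(W)\text{ for some }W\in\cW\}$ and $\{X:X<3C_1d\,\id\}$ of Hermitian operators would be disjoint. Separating them would give a state $T_0$ with $\tr T_0Q(W)\geq3C_1d$ on all of $\cW$. This contradicts the previous paragraph for $T=(T_0+\sigma)/2$.

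Fix such a $W$ and put $\tilde W=g_dW$. The trace of~\eqref{eq_sobolev}, applied to $W\phi$ for all unit vectors $\phi$, gives $\|\delta\|_\infty^2\leq Cd|z|q$ on $\partial$. By~\eqref{eq_g} we have $|g_d|^2d|z|\leq\sqrt{d|z|}$, and therefore
\begin{align}\label{eq_Wtilde}
\|\tilde W\|_\infty^2\leq1+C\sqrt{d|z|}\,q\ \text{ on }\partial\,,\qquad\int_\partial\|(\tilde W-U)\psi\|^2\dd\mu\leq Cd\,.
\end{align}
Let $\xi$ be the modular path from $\rho$ to $\sigma$ starting at $\psi$, and let $b=\|\xi-\psi\|$. Then $b\leq2$ on $\partial$ and $\int_\partial b^2\dd\mu\leq r$. These two facts imply
\begin{align}\label{eq_b}
\int_\partial b^2\sqrt{|z|}\,q\dd\mu\leq C\sqrt r\,.
\end{align}
Indeed, the region $|z|\leq\min\{\frac1r,\frac14\}$ contributes at most $Cr^{-1/2}r$. The region $\frac1r<|z|\leq\frac14$ lies in $\partial_0$ and contributes at most $C\int_{1/r}^\infty t^{-3/2}\dd t$. On $|z|>\frac14$ we use $b^2\leq2b$, the Cauchy--Schwarz inequality and the exponential decay of $\mu$.

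The path $\eta=\tilde W\xi$ joins $\cE(\rho)$ to $\cF(\sigma)$. On $\partial_1$ we have $\|\eta\|^2=|g_d|^2\|W\|_\sigma^2$, and both factors are at most one. Hence
\begin{align*}
1-\|\eta\|^2\leq(1-|g_d|^2)+(1-\|W\|_\sigma^2)\leq(2-2\re g_d)+(2-2\re\tr\sigma U^\dagger W)\,,
\end{align*}
which integrates over $\partial_1$ to at most $3d$. So~\eqref{eq_varquad} gives $D(\cE(\rho)\|\cF(\sigma))\leq\int_\partial\|\eta-U\psi\|^2\dd\mu+3d$. Now write $\eta-U\psi=\tilde W(\xi-\psi)+(\tilde W-U)\psi$. Minkowski's inequality,~\eqref{eq_Wtilde} and~\eqref{eq_b} yield
\begin{align*}
\sqrt{D\big(\cE(\rho)\|\cF(\sigma)\big)}\leq\sqrt{r+C\sqrt{rd}}+C\sqrt d\leq\sqrt r+C\sqrt d\,.
\end{align*}
This is~\eqref{eq_triangle}. Squaring it gives~\eqref{eq_second} for $d\leq r$.

\emph{Smoothing the inputs.} Assume now that $r\leq d$, and let $a\in[r,d]$ be chosen later. Let $\xi$ be the path of Lemma~\ref{lem_smooth} from $\rho$ to $\sigma$ starting at $\psi$, and let $b=\|\xi-\psi\|$. By~\eqref{eq_energy}, both $b^2$ and $2-2\re\ip\psi\xi$ integrate over $\partial$ to at most $2r$. The vector $\chi=\sigma^{1/2}\rho^{-1/2}\psi$ purifies $\sigma$. With $\ell$ as in the proof of that lemma, $\|\chi-\psi\|^2=2-2\Ex e^{-\ell/2}\leq\Ex\ell\leq r$. Set
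\begin{align*}
N=\frac1a\Big([\chi-\psi]_A+\int_\Sigma\frac{[\xi']_A}q\Big)\qquad\text{and}\qquad T=\rho+N\,,
\end{align*}
so that $\tr T\leq1+Cr/a\leq C$. Take $W$ from Lemma~\ref{lem_dilation}, and put $x=\|\delta\psi\|$, $y=\|\delta\|_N$ and $m=\sqrt{x^2+y^2}=\|\delta\|_T$. By~\eqref{eq_W} and~\eqref{eq_sobolev}, on $\partial$ we have
\begin{align}\label{eq_m}
m\leq C\,,\qquad\|\delta(\xi-\psi)\|\leq\sqrt{2a|z|q}\;y\,,\qquad\|\delta(\chi-\psi)\|\leq\sqrt a\,y\,,
\end{align}
and $\int_\partial m^2\dd\mu\leq d+Crd/a\leq Cd$. The path $\eta=g_aW\xi$ joins $\cE(\rho)$ to $\cF(\sigma)$, and we estimate the two integrals in~\eqref{eq_varquad}.

On $\partial_0$ let $u=\min\{1,a|t|\}$. From~\eqref{eq_m} and~\eqref{eq_g},
\begin{align*}
\|g_a\delta\xi\|\leq|g_a|\sqrt{1+2a|t|q}\;m\leq\sqrt{1+2uq}\;m\leq m+Cuq\,.
\end{align*}
Since $\eta-U\psi=g_a\delta\xi+g_aU(\xi-\psi)+(g_a-1)U\psi$, we get $\|\eta-U\psi\|\leq m+b+Cuq$. On $\partial_0$ we have $q^2\dd\mu\leq C\dd t/t^2$, so $\int_{\partial_0}u^2q^2\dd\mu\leq Ca$. Using the Cauchy--Schwarz inequality for $|t|\leq1/d$ and $m\leq C$ elsewhere,
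\begin{align*}
\int_{\partial_0}muq\dd\mu\leq C\sqrt d\sqrt{a^2/d}+C\int_{1/d}^\infty\frac{\min\{1,at\}}{t^2}\dd t\leq Ca\big(1+\log(d/a)\big)\,.
\end{align*}
Expanding the square now gives
\begin{align}\label{eq_left2}
\int_{\partial_0}\|\eta-U\psi\|^2\dd\mu\leq\int_{\partial_0}m^2\dd\mu+C\Big(r+\sqrt{rd}+a\big(1+\log(d/a)\big)\Big)\,.
\end{align}

On $\partial_1$ we have $\|W\xi\|\leq1$, so
\begin{align*}
2-2\re\ip{U\psi}\eta\leq2a|z|+\big(2-2\re\ip\psi\xi\big)-2\re\ip{U\psi}{\delta\xi}\,.
\end{align*}
The first property in~\eqref{eq_W} gives $\|W\chi\|=1$, that is, $-2\re\ip{U\chi}{\delta\chi}=\|\delta\chi\|^2$. With~\eqref{eq_m}, $\|\chi-\psi\|\leq\min\{2,\sqrt r\}$ and $|z|q\geq1$ we find
\begin{align*}
-2\re\ip{U\psi}{\delta\xi}&=\|\delta\chi\|^2+2\re\ip{U(\chi-\psi)}{\delta\chi}+2\re\ip{U\psi}{\delta(\chi-\xi)}\\
&\leq(x+\sqrt a\,y)^2+2\sqrt r\,x+C\sqrt{a|z|q}\;y\\
&\leq x^2+y^2+2\sqrt r\,x+Ca|z|q\,.
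\end{align*}
The last step uses $x,y\leq C$ and the inequality of arithmetic and geometric means. Thus the integral over $\partial_1$ in~\eqref{eq_varquad} is at most $\int_{\partial_1}m^2\dd\mu+C(r+\sqrt{rd}+a)$. Adding~\eqref{eq_left2},
\begin{align*}
D\big(\cE(\rho)\|\cF(\sigma)\big)\leq d+C\Big(\frac{rd}a+r+\sqrt{rd}+a\big(1+\log(d/a)\big)\Big)\,.
\end{align*}
Let $\Lambda=1+\log(d/r)$. As $1\leq\Lambda\leq d/r$, we may choose $a=\sqrt{rd/\Lambda}\in[r,d]$. Each of the four terms in the bracket is then at most $\sqrt{rd\Lambda}$. Since $\Lambda\leq2\log(2+d/r)$, this proves~\eqref{eq_second}.
\end{proof}

\subsection{Channel discrimination with finitely many uses}\label{sec_disc}
An adaptive strategy for distinguishing $\cE,\cF\in\TPCP(A,B)$ prepares a state of $A$ and a finite-dimensional memory $R$. It then alternates $n$ uses of the unknown channel with channels of its own, and ends with a measurement. Let $\rho_n$ and $\sigma_n$ be the states before this measurement under $\cE$ and $\cF$. The regularized chain rule bounds $D(\rho_n\|\sigma_n)$ by $n$ times the regularization of $D(\cE\|\cF)$, which is the correct rate as $n\to\infty$~\cite{FFRS}. Theorem~\ref{thm_second} gives a bound in terms of a single use.

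\begin{corollary}[Quadratic growth]\label{cor_disc}
There is a universal constant $C$ such that every adaptive strategy with $n$ uses satisfies
\begin{align*}
D(\rho_n\|\sigma_n)\leq Cn^2D(\cE\|\cF)\,.
\end{align*}
Conversely, for every $n$, the supremum of $D(\cE^{\otimes n}\|\cF^{\otimes n})/D(\cE\|\cF)$ over qubit channels with $0<D(\cE\|\cF)<\infty$ is at least $n^2$.
\end{corollary}
\begin{proof}
For every memory $R$ we have $\bar D(\cI_R\otimes\cE\|\cI_R\otimes\cF)\leq D(\cE\|\cF)$. By~\eqref{eq_triangle}, each use raises the square root of the relative entropy by at most $C\sqrt{D(\cE\|\cF)}$. It starts at zero, and the intermediate channels cannot raise it.

For the converse let $\cE(X)=e^{i\theta Z}Xe^{-i\theta Z}$ and $\cF(X)=(1-e^{-s})X+e^{-s}ZXZ$, where $Z$ is the Pauli operator, $0<\theta<\frac\pi{2n}$ and $s\geq1$. Consider a pure input $\gamma$ with a reference system. The output of $\cF$ has rank at most two, and its second eigenvalue is $ue^{-s}$ for some $u\in[0,1]$. A corresponding unit eigenvector $f$ satisfies $|\ip f\gamma|^2\leq2ue^{-s}$ and $|\ip f{Z\gamma}|^2\leq u$. The output of $\cE$ is the vector $\cos\theta\,\gamma+i\sin\theta\,Z\gamma$. The relative entropy between the outputs is therefore at most
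\begin{align*}
\log2+u\big(\sin\theta+\sqrt2\,e^{-s/2}\big)^2\big(s+\log(1/u)\big)\leq s\sin^2\theta+O(1)\,.
\end{align*}
With $n$ parallel uses, take the input $(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$ and test for $(|0\cdots0\rangle-|1\cdots1\rangle)/\sqrt2$. This outcome has probability $\sin^2(n\theta)$ under $\cE$ and at most $ne^{-s}$ under $\cF$. Hence $D(\cE^{\otimes n}\|\cF^{\otimes n})\geq s\sin^2(n\theta)-\log(2n)$. Let $s\to\infty$ and then $\theta\to0$.
\end{proof}

By data processing, a strategy with type-I error at most $\varepsilon$ and type-II error $\beta$ must therefore satisfy
\begin{align*}
(1-\varepsilon)\log\frac1\beta\leq Cn^2D(\cE\|\cF)+\log2\,.
\end{align*}
Quadratic growth is familiar from the Heisenberg limit for the Fisher information and the squared Bures angle of channels~\cite{FI,YF}, and the entangled input above is the standard one from that setting. Corollary~\ref{cor_disc} shows that the relative entropy obeys the same limit up to a universal constant, although by Proposition~\ref{prop_examples} it does not satisfy~\eqref{eq_triangle} with $C=1$.

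\end{document}
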